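# Limits of Weight-Independent Convex Parameterization for Control: Rigidity with Three or More Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex parameterizations such as $K=LP^{-1}$ explain the success of policy gradient descent, and the theory of Sun and Fazel allows this map to be replaced by a general one. We determine what this freedom offers when the change of variables is a homeomorphism that may depend on the plant but must convexify the cost for all weights, state–input cross terms included. With at least three inputs, every such map is a ratio of two affine matrix functions. For a controllable plant with $\operatorname{rank}B\ge3$ and positive definite initial covariance, LQR has exactly two such parameterizations up to affine equivalence, in continuous and in discrete time. In continuous time, the best achievable strong convexity modulus on the sublevel set at level $a$ has order $a^{-3}$, compared with the bound of order $a^{-5}$ used by Sun and Fazel. For the same continuous time plants, the $\mathcal L_2$ gain with a disturbance matrix of full row rank has no such parameterization.

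## 1 Introduction

This paper classifies the changes of variables that make a control problem convex for all cost weights at once. The classification bounds how far the analysis of policy gradient descent in [1] can be improved by choosing a better map of this kind.

Our main example is the linear quadratic regulator (LQR). Consider

$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^p,\qquad \mathbf E(x_0x_0^\top)=\Sigma\succ0 .$$

Write $A_K=A+BK$, and let $\mathcal S_K$ be the set of gains for which $A_K$ is Hurwitz. For a weight $M\succ0$, the cost of the policy $u=Kx$ is

$$\mathcal L_M(K)=\mathbf E\int_0^\infty\begin{bmatrix}x\\u\end{bmatrix}^\top M\begin{bmatrix}x\\u\end{bmatrix}\mathrm dt,\qquad M=\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}.\tag{1}$$

We allow the cross term $S$ throughout. The integrands are thus the usual ones, $x^\top Q_0x+(u-K_0x)^\top R(u-K_0x)$, with control effort measured from an arbitrary baseline gain $K_0$.

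**Convex parameterization.** The LQR cost is nonconvex but gradient dominant on sublevel sets [2,3]. Sun and Fazel [1] derive this property, and analogues for other problems, from the classical substitution $K=LP^{-1}$ [4,5]. Their Section 5 permits a general map $K=\Phi(\xi)$. They observe there that other substitutions usually fail to convexify LQR, but give no theorem to that effect.

**Recent works.** Convex liftings extend this analysis to dynamic controllers and mixed designs [6–8]. These works start from a given parameterization. The Youla, system level and input–output parameterizations are affinely equivalent [9], and quadratic invariance is necessary, under technical conditions, for convexity in the Youla parameter [10]. Both results concern particular coordinates. For a single smooth gradient dominant cost, there are nonlinear least-squares representations that depend on that cost [11]. We know of no earlier classification of all convexifying coordinates for a family of control costs.

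**Related geometry.** Injective maps of convex domains of dimension at least two that preserve segments are projective [12,13]. Our main theorem is a matrix counterpart. Its additivity step adapts the classical proof of the fundamental theorem of projective geometry [14], with subspaces in place of points, as in von Neumann's coordinatization [15].

**Motivation:** The analysis in [1] has two visible inefficiencies. Its strong convexity modulus for LQR decays like $a^{-5}$ in the cost level $a$. Its treatment of the $\mathcal L_2$ gain uses more variables than the policy has. We ask whether another map $\Phi$, independent of the weights as theirs is, can remove either one.

**Contributions:** With $p\ge3$ inputs, we show that every one-to-one weight-independent parameterization has the form $L(\xi)X(\xi)^{-1}$ with $L,X$ affine. We assume continuity of the map and its inverse, but no differentiability. For controllable plants with $\operatorname{rank}B\ge3$ we then prove the following.

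1. LQR has exactly two such parameterizations up to affine equivalence.
2. For continuous time LQR, the exponent $5$ improves to $3$, and no such parameterization does better.
3. The $\mathcal L_2$ gain, with a disturbance matrix of full row rank, has none.

**Outline:** Sec. 2 describes the two parameterizations. Sec. 3 states the main theorem, and Sec. 4 applies it. Sec. 5 gives counterexamples with fewer inputs. Sec. 6 sketches the proofs, which appear in full in the appendices.

## 2 Review of convex parameterizations for continuous time LQR

**Definition 1.** A *weight-independent parameterization* of a family of costs on an open set $\mathcal S_K\subset\mathbb R^{p\times n}$ is a homeomorphism $\Phi$ from a finite-dimensional convex set $\Omega$ onto $\mathcal S_K$ such that $\mathcal L\circ\Phi$ is convex for every cost $\mathcal L$ in the family. Two parameterizations are *equivalent* if they differ by an affine bijection of their domains.

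By invariance of domain, we may take $\Omega$ open in $\mathbb R^{pn}$. For LQR, the family is (1) with $A,B,\Sigma$ fixed and $M\succ0$ arbitrary. Convexity extends to $M\succeq0$ by taking limits.

Let $P=P(K)\succ0$ solve

$$A_KP+PA_K^\top+\Sigma=0.\tag{2}$$

Then

$$\mathcal L_M(K)=\mathbf{Tr}(M\Gamma(K)),\qquad \Gamma(K)=\begin{bmatrix}I\\K\end{bmatrix}P\begin{bmatrix}I\\K\end{bmatrix}^\top .$$

For $G=\begin{bmatrix}X\\L\end{bmatrix}\in\mathbb R^{(n+p)\times n}$, put $H=AX+BL$ and define the convex sets

$$\begin{aligned}\mathcal S_1&=\{G:\ X=X^\top\succ0,\ \ H+H^\top=-\Sigma\},\\ \mathcal S_2&=\{G:\ H=H^\top\prec0,\ \ X+X^\top=\Sigma\}.\end{aligned}$$

The first set is classical. The second arises from the same construction after the reciprocal transformation $s\mapsto1/s$, a standard device for Riccati equations [16]. The skew part of its variable $X$ also appears in covariance control [17].

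**Lemma 1.** *Let $(A,B)$ be stabilizable. On each of $\mathcal S_1,\mathcal S_2$, the map $K=LX^{-1}$ is a weight-independent parameterization of LQR. Its inverse is given by $X=P$ on $\mathcal S_1$ and by $X=-PA_K^\top$ on $\mathcal S_2$, with $L=KX$.*

*Proof.* On $\mathcal S_1$, the bijection is Lyapunov's theorem. Set $Y=X$ in this case.

On $\mathcal S_2$, set $Y=-H$. The matrix $X$ is invertible because $X+X^\top\succ0$. The matrix $P=XY^{-1}X^\top\succ0$ satisfies $A_KP=-X^\top$, and hence (2). So $K$ is stabilizing and $X=-PA_K^\top$. Conversely, this formula sends every stabilizing gain into $\mathcal S_2$.

In both cases the maps are continuous and

$$\Gamma=GY^{-1}G^\top.\tag{3}$$

The right side is jointly matrix convex in $(G,Y)$ for $Y\succ0$. □

## 3 Main result

The main theorem does not refer to a plant. Let $\Omega\subset\mathbb R^m$ be open and convex, and let $\Phi:\Omega\to\mathbb R^{p\times n}$.

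**Assumption 1.** *Near each point, $\Phi$ is a homeomorphism onto an open subset of $\mathbb R^{p\times n}\times\mathbb R^{m-pn}$, followed by projection onto the first factor.*

This covers homeomorphisms onto open sets, and $C^1$ maps with surjective derivative.

**Assumption 2.** *For all $b\in\mathbb R^p\setminus\{0\}$ and $k\in\mathbb R^n$, the set $Z(b,k)=\{\xi\in\Omega:\ b^\top\Phi(\xi)=k^\top\}$ is convex.*

**Theorem 1.** *Suppose $p\ge3$ and Assumptions 1, 2 hold. Then there are affine maps $L:\mathbb R^m\to\mathbb R^{p\times n}$ and $X:\mathbb R^m\to\mathbb R^{n\times n}$, with $X$ invertible throughout $\Omega$, such that*

$$\Phi(\xi)=L(\xi)X(\xi)^{-1}.$$

*The pair $(L,X)$ is unique up to right multiplication by a constant invertible matrix.*

Conversely, every such ratio satisfies Assumption 2, since $Z(b,k)$ is defined by the affine equation $b^\top L=k^\top X$.

**Corollary 1.** *Let $p\ge3$. Suppose a family of costs contains, for each $b\ne0$ and $k$, a nonnegative cost that vanishes exactly when $b^\top K=k^\top$. Then each of its weight-independent parameterizations has the form in Theorem 1.*

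*Proof.* The set $Z(b,k)$ is the zero set of a nonnegative convex function. □

**Remark 1.** Consider policies $u=Ky$, where $y$ is a state, an output or a feature vector. The costs $\mathbf E\int(b^\top u-k^\top y)^2\mathrm dt$ meet the hypothesis whenever $\mathbf E\int yy^\top\mathrm dt$ is finite and positive definite on $\mathcal S_K$. The plant need not be linear.

**Remark 2.** The proof also covers a many-to-one map satisfying Assumption 1, provided each of these costs has a nonnegative convex lift whose zero set equals that of $\mathcal L\circ\Phi$. We make no claim about liftings without this property.

## 4 Control problems covered by the main theorem

**Assumption 3.** *The pair $(A,B)$ is controllable and $\operatorname{rank}B\ge3$.*

### 4.1 Continuous time LQR

**Theorem 2.** *Under Assumption 3 and $\Sigma\succ0$, every weight-independent parameterization of the family (1) is equivalent to exactly one of the two in Lemma 1.*

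We can therefore optimize over parameterizations. Fix $M\succ0$. Let $\mu_\Phi(a)$ be the largest $\mu$ such that $\nabla^2(\mathcal L_M\circ\Phi)\succeq\mu I$ on $\{\mathcal L_M\circ\Phi\le a\}$.

**Theorem 3.** *Let $m_0=\lambda_{\min}(M)>0$ and $\sigma_0=\lambda_{\min}(\Sigma)>0$.*

1. *For every stabilizable plant and every $a>\min\mathcal L_M$, the parameterization on $\mathcal S_1$, with the Frobenius norm on its affine hull, satisfies*
$$\mu_\Phi(a)\ge\frac{2m_0^2}{a\,\bigl(1+2\|B\|a/(m_0\sigma_0)\bigr)^2}.$$
2. *Under Assumption 3, every weight-independent parameterization of (1) satisfies $\mu_\Phi(a)=O(a^{-3})$ as $a\to\infty$. The implied constant depends on $\Phi,A,B,\Sigma,M$.*

**Remark 3.** Lemma 2 of [1], based on [3], gives a modulus of order $a^{-5}$. Theorem 3 settles how far this input to [1, Theorem 1] can be improved within Definition 1. It does not give an upper bound on the gradient dominance constant of $\mathcal L_M$ itself.

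### 4.2 Discrete time LQR

For $x(t+1)=Ax(t)+Bu(t)$, replace the integral in (1) by a sum. Now $\mathcal S_K$ consists of the Schur stabilizing gains, and $P=A_KPA_K^\top+\Sigma$. Section 4.1 of [1] treats this problem with a many-to-one map. A one-to-one map is available.

**Corollary 2.** *Under Assumption 3 and $\Sigma\succ0$, discrete time LQR has exactly two weight-independent parameterizations up to equivalence. Their coordinates are $X=P(I\pm A_K)^\top$ and $L=KX$.*

*Proof.* Put $E=[I\ \ 0]$ and $F=[A\ \ B]$. In continuous time, $K\mapsto\Gamma(K)$ is a homeomorphism onto the matrices $\Gamma\succeq0$ of rank $n$ satisfying

$$F\Gamma E^\top+E\Gamma F^\top=-\Sigma.$$

Indeed, this equation forces $E\Gamma E^\top\succ0$, and then $K=\Gamma_{21}\Gamma_{11}^{-1}$. The coordinates of Lemma 1 are $\Gamma E^\top$ and $-\Gamma F^\top$.

In discrete time the same description holds with $F\Gamma F^\top-E\Gamma E^\top=-\Sigma$. This is the continuous time equation for

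$$\hat E=(F+E)/\sqrt2,\qquad \hat F=(F-E)/\sqrt2.$$

By controllability, every nontrivial complex combination of $E$ and $F$ has full row rank. Hence some invertible $T$ gives $\hat ET=[I\ \ 0]$ and $\hat FT=[\hat A\ \ \hat B]$, with $(\hat A,\hat B)$ controllable. Comparing the ranks of the stacked matrices gives $\operatorname{rank}\hat B=\operatorname{rank}B$.

The substitution $\Gamma=T\hat\Gamma T^\top$ permutes the positive definite weights. Theorem 2 therefore gives exactly the coordinates $\Gamma\hat E^\top$ and $-\Gamma\hat F^\top$, up to equivalence. □

### 4.3 Minimizing the $\mathcal L_2$ gain

Consider $\dot x=Ax+Bu+B_ww$ and $y=Cx+Du$, with cost

$$\mathcal L_{C,D}(K)=\|(C+DK)(sI-A_K)^{-1}B_w\|_{\mathcal H_\infty}^2 .$$

The weights are now $C,D$.

**Theorem 4.** *Suppose Assumption 3 holds and $B_w$ has full row rank. Then the family $\{\mathcal L_{C,D}\}$ has no weight-independent parameterization, even if only scalar outputs $y$ are considered.*

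Thus the many-to-one map in [1, Sec. 4.3] cannot be replaced by a weight-independent homeomorphism. The same holds for the unsquared gain, because the square of a nonnegative convex function is convex.

## 5 Examples with fewer inputs

**Example 1 (one input).** Let $\dot x=u$, $\Sigma=1$ and $K=-e^\xi$. Then

$$\mathcal L_M=\tfrac12(Qe^{-\xi}+Re^{\xi})-S .$$

This is a weight-independent parameterization that is not rational. Its strong convexity modulus is $\sqrt{QR}$ at every level. So Theorems 1, 2 and the second part of Theorem 3 need a hypothesis on the inputs.

**Example 2 (two inputs).** Let $p=2$ and $n\ge2$. Let $\delta(K)$ be the determinant of the first two columns of $K$, let $J=[I_2\ \ 0]$, and set

$$\Psi(K)=K+\delta(K)J .$$

The map $\Psi$ is a diffeomorphism on a small ball about $0$. Let $\Phi$ be its inverse, restricted to a ball $\Omega$ about $0$ in the image.

Each set $\{b^\top K=k^\top\}$ has the form $\{K_1+uh^\top:h\in\mathbb R^n\}$. On this set $\delta$, and hence $\Psi$, is affine. So Assumptions 1, 2 hold. However,

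$$\Phi(tJ)=\tfrac12\bigl(\sqrt{1+4t}-1\bigr)J$$

is not rational. The threshold $p\ge3$ in Theorem 1 is therefore sharp for every $n\ge2$.

## 6 Proof sketch

Each nonempty $Z(b,k)$ is cut out by $n$ affine equations. Three independent input directions let us choose these equations additively in $(b,k)$. They then read $b^\top L=k^\top X$, which is Theorem 1.

For Theorems 2 and 4, we spend one or two inputs on decoupling a small subsystem. A cost that observes only this subsystem is constant on an affine slice of $\Omega$. By convexity, its gradient is constant there too, and this prescribes combinations of the columns of $X$. For LQR, the prescriptions have exactly two solutions. For the $\mathcal L_2$ gain, each peak frequency gives a new prescription, and $n$ columns cannot meet them all.

Three questions remain open: the classification for LQR when $\operatorname{rank}B\le2$, the classification without cross terms, and the least number of auxiliary variables needed for the $\mathcal L_2$ gain.

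## A Proof of the main theorem

Write $\ell=(b,k)$. Let $U(\ell)$ be the space of affine functions on $\mathbb R^m$ that vanish on $Z(\ell)$.

**Lemma 2.** *Suppose $b_1,\dots,b_j$ are independent and $Z=\bigcap_iZ(\ell_i)$ is nonempty. Then $Z$ is the intersection of $\Omega$ with an affine subspace of codimension $jn$. Each $U(\ell_i)$ has dimension $n$, and the affine functions vanishing on $Z$ form the direct sum $\bigoplus_iU(\ell_i)$.*

*Proof.* By Assumption 1, $Z$ is a topological manifold without boundary of dimension $m-jn$. It is convex, so its affine hull has the same dimension. By invariance of domain, $Z$ is open in that hull. It is also closed in $\Omega$. By connectedness, it equals the intersection of its hull with $\Omega$.

The case $j=1$ gives $\dim U(\ell_i)=n$. It also shows that the common zero set of $\sum_iU(\ell_i)$ meets $\Omega$ exactly in $Z$. This zero set therefore has codimension $jn$, which proves the last claim. □

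In particular, for two constraints as in Lemma 2,

$$U(\ell+\ell')\subset U(\ell)\oplus U(\ell').\tag{4}$$

The left side meets each summand trivially, again by Lemma 2. So it projects isomorphically onto each.

*Proof of Theorem 1.* **Additivity.** Fix $\xi_0\in\Omega$. Subtracting a constant from $\Phi$ preserves the hypotheses and the conclusion, so assume $\Phi(\xi_0)=0$.

We use finitely many vectors $b$, and small vectors $k$. Since $\Phi$ is open, constraints of this kind with independent $b$'s have a common solution.

Let $\ell_0=(e_p,0)$, and let $g_0$ be a row vector whose entries form a basis of $U(\ell_0)$. Membership of a row in a space is meant entrywise. For $b\notin\mathbb Re_p$, (4) gives a unique row $g(\ell)\in U(\ell)$ such that

$$g(\ell)+g_0\in U(\ell+\ell_0).$$

Its entries form a basis of $U(\ell)$. We claim that, if $b,b',e_p$ are independent,

$$g(\ell+\ell')=g(\ell)+g(\ell').\tag{5}$$

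Write $g(\ell+\ell')=h+h'$ with $h\in U(\ell)$ and $h'\in U(\ell')$. Then

$$h+h'+g_0\in U(\ell+\ell'+\ell_0)\subset U(\ell+\ell_0)\oplus U(\ell').$$

The sum $U(\ell)\oplus U(\ell_0)\oplus U(\ell')$ is direct, and its first two summands together contain $U(\ell+\ell_0)$. Hence $h+g_0\in U(\ell+\ell_0)$, so $h=g(\ell)$. Likewise $h'=g(\ell')$.

**Linearity.** Choose $m-n+1$ affinely independent points of $Z(b,k)$. Since $b^\top\Phi$ is open, $Z(b,k')$ contains points near each of them when $k'$ is near $k$. These points span its affine hull. Thus $U(b,k)$, and hence $g(b,k)$, is continuous in $k$.

By (5), the functions $g(b,k)-g(b,0)$ and $g(b',k)-g(b',0)$ both equal $g(b+b',k)-g(b+b',0)$, and this common function is locally additive. Being continuous, it is linear.

Apply this with $b'=e_2$ and each other member $b$ of the basis $e_1,\dots,e_{p-1},e_1+e_p$. This is where we need $p\ge3$. We obtain affine matrices $L,X$ such that

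$$g(b,k)=b^\top L-k^\top X$$

for every $b$ in the basis. For $\xi$ near $\xi_0$, take $k^\top=b^\top\Phi(\xi)$ and evaluate at $\xi$. This gives $L(\xi)=\Phi(\xi)X(\xi)$.

If $X(\xi_0)c=0$, then $L(\xi)c=\Phi(\xi)X(\xi)c=o(\|\xi-\xi_0\|)$. The affine function $Lc$ must vanish identically. The entries of $g(e_1,0)$ are independent, so $c=0$. Hence $\Phi=LX^{-1}$ near $\xi_0$.

**Uniqueness and gluing.** Take any representation $\Phi=LX^{-1}$ on an open set meeting $Z(b,k)$. On this open set, the entries of $b^\top L-k^\top X$ vanish simultaneously exactly on $Z(b,k)$. By Lemma 2,

$$\text{the entries of }b^\top L-k^\top X\text{ form a basis of }U(b,k).\tag{6}$$

For a second representation on the same open set, it follows that

$$b^\top\tilde L-k^\top\tilde X=(b^\top L-k^\top X)T(\ell)$$

with $T(\ell)$ invertible. Directness in (4) gives $T(\ell)=T(\ell+\ell')=T(\ell')$ whenever $b,b'$ are independent and the two level sets meet in this open set.

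The rows of $\Phi$ vary independently near any value. So $T(e_i,k)$ is one constant matrix $T$, for all $i$ and all $k$ near the $i$th row of that value. These pairs $(e_i,k)$ span $\mathbb R^{p+n}$. Hence $(\tilde L,\tilde X)=(LT,XT)$ identically.

Consequently, the set of points near which a given pair represents $\Phi$ is both open and closed in $\Omega$. It is therefore all of $\Omega$. □

Independent affine functions with a common zero have independent linear parts. So (6), Lemma 2 and $(\mathrm d\Phi)X=\mathrm dL-\Phi\,\mathrm dX$ show that $\mathrm d\Phi$ is surjective everywhere.

## B Classification for continuous time LQR

### B.1 Decoupled subsystems

Suppose Assumption 3 holds, and put $r=\operatorname{rank}B$. Define

$$\mathcal V(s)=\{v\in\mathbb C^n:\ (A-sI)v\in B\mathbb C^p\}.$$

By controllability, $\dim\mathcal V(s)=r$. For real $s$, we use the same symbol for its real vectors.

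The spaces $\mathcal V(s)$ over any infinite set of real $s$ span $\mathbb R^n$. Indeed, a vector $y$ orthogonal to all of them satisfies $y^\top(sI-A)^{-1}B\equiv0$.

Call $W=[w\ \ w']\in\mathbb R^{n\times2}$ *good* if $W^\top B$ has rank two and $W^\top\mathcal V(s)=\mathbb C^2$ for all $s\in\mathbb C$. This depends only on the range of $W$.

**Lemma 3.** *Almost every $W$ is good. If $W$ is good and $\Lambda\in\mathbb R^{2\times2}$ is Hurwitz, then the following set is nonempty:*

$$\mathcal K(W,\Lambda)=\{K\in\mathcal S_K:\ W^\top A_K=\Lambda W^\top\}.$$

*Proof.* For fixed $s$, the complex matrices $W$ with $W^\top\mathcal V(s)\ne\mathbb C^2$ have codimension $r-1\ge2$. The condition is algebraic in $(s,W)$. So the union over $s$ lies in a proper algebraic set, whose real points have measure zero. The rank condition also holds almost everywhere.

Let $W$ be good. Choose $K_1$ with $W^\top A_{K_1}=\Lambda W^\top$, and put $\mathcal U=\ker W^\top B$. We claim that $A_{K_1}$ restricted to $\ker W^\top$ is controllable through $B\mathcal U$.

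Otherwise, the Hautus test gives $s$ and a complex vector $y$ outside the range of $W$ such that $y^\top(A_{K_1}-sI)$ vanishes on $\ker W^\top$ and $y^\top B$ vanishes on $\mathcal U$. After subtracting a combination of $w,w'$, we have

$$y\ne0,\qquad y^\top B=0,\qquad y^\top(A-sI)=\alpha^\top W^\top .$$

Controllability gives $\alpha\ne0$. But $\alpha^\top W^\top$ vanishes on $\mathcal V(s)$, contrary to goodness.

Additional feedback through $\mathcal U$ now stabilizes the restriction and preserves the constraint. □

Call $w$ *generic* if $[w\ \ w']$ is good for almost every $w'$. Almost every $w$ is generic.

If $w^\top A_K=\nu w^\top$, then (2) gives

$$(A_K+\nu I)Pw=-\Sigma w.\tag{7}$$

**Lemma 4.** *Let $W$ be good and $\nu,\nu'<0$. If $y^\top Pw+z^\top Pw'$ is constant on $\mathcal K(W,\operatorname{diag}(\nu,\nu'))$, then*

$$y\perp\mathcal V(-\nu)\cap\ker W^\top,\qquad z\perp\mathcal V(-\nu')\cap\ker W^\top.$$

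*Proof.* Perturb $K$ in the direction $uh^\top$, with $u\in\mathcal U$ and $h\in\mathbb R^n$. By (7),

$$y^\top(A_K+\nu I)^{-1}Bu\;h^\top Pw+z^\top(A_K+\nu'I)^{-1}Bu\;h^\top Pw'=0.$$

Since $Pw,Pw'$ are independent, both coefficients vanish. Finally, $(A_K+\nu I)^{-1}B\mathcal U=\mathcal V(-\nu)\cap\ker W^\top$, and similarly for $\nu'$. □

**Lemma 5.** *Let $T\in\mathbb R^{n\times n}$ and $y\in\mathbb R^n$. Suppose that, for infinitely many real $s$, we have $Tw\perp\mathcal V(s)\cap\ker W^\top$ for almost every $W=[w\ \ w']$. Then $T$ is a scalar matrix. If the hypothesis holds with $y$ in place of $Tw$, then $y=0$.*

*Proof.* By continuity, the hypothesis extends to every $W$ whose columns restrict to independent functionals on $\mathcal V(s)$.

Take a nonzero $v\in\mathcal V(s)$, and any $w\perp v$ that is nonzero on $\mathcal V(s)$. Since $r\ge3$, we can complete $w$ to such a $W$ with $w'\perp v$. Hence $v^\top Tw=0$ for a dense set of $w\in v^\perp$, so $T^\top v\in\mathbb Rv$.

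Thus $T^\top$ is scalar on each $\mathcal V(s)$. One eigenvalue occurs for infinitely many $s$, and the corresponding spaces span $\mathbb R^n$.

In the second case, the same choice of $W$ gives $y\perp\mathcal V(s)$, so $y=0$. □

**Lemma 6.** *Let $f$ be convex on $\Omega$, and let $Z$ be the intersection of $\Omega$ with an affine subspace. If $f$ is constant on $Z$ and differentiable at its points, then $\nabla f$ is constant on $Z$.*

*Proof.* The tangent affine minorant at one point of $Z$ is constant along $Z$. It therefore touches $f$ at every point of $Z$, and is the tangent there. □

### B.2 Proof of Theorem 2

Let $\Phi$ be a weight-independent parameterization. The semidefinite weights meet the hypothesis of Corollary 1, so $K=\Phi(\xi)=LX^{-1}$. The matrix $H=AX+BL=A_KX$ is affine in $\xi$. All of $\lambda,\nu,\nu'$ below are negative.

**Step 1: a constant gradient.** For generic $w$, let $Z_{w,\lambda}=\{\xi:w^\top A_K=\lambda w^\top\}$. This is a nonempty set of the form $Z(b,k)$. By (6), its defining equations $w^\top(H-\lambda X)=0$ are independent.

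Equation (2) gives, throughout $\Omega$,

$$2\lambda\,w^\top Pw+w^\top\Sigma w=-2w^\top(A_K-\lambda I)Pw=-2w^\top(H-\lambda X)X^{-1}Pw.\tag{8}$$

So the convex function $w^\top Pw$ is constant on $Z_{w,\lambda}$. Its differential there is

$$-\lambda^{-1}w^\top(\mathrm dH-\lambda\,\mathrm dX)X^{-1}Pw.$$

By Lemma 6, $X^{-1}Pw$ has a constant value $c(w)$ on $Z_{w,\lambda}$.

The function $c$ is homogeneous. Taking $K\in\mathcal K(W,\lambda I)$ shows that $c(w+w')=c(w)+c(w')$ for generic $w$ and almost every $w'$. We extend $c$ by the usual argument for almost additive functions [18].

If $w$ and $q+w$ are generic, then

$$c(q+w+w')-c(w+w')=c(q+w)-c(w)$$

for almost every $w'$. So $z\mapsto c(q+z)-c(z)$ is almost everywhere constant. Its value is additive and homogeneous in $q$, and equals $c(q)$ for generic $q$. Hence there is a matrix $C_\lambda$ such that

$$XC_\lambda w=Pw\quad\text{on }Z_{w,\lambda},\text{ for all generic }w.\tag{9}$$

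**Step 2: a global identity.** By (7) and (9), the affine vector $((H+\lambda X)C_\lambda+\Sigma)w$ vanishes on $Z_{w,\lambda}$. By (6), it equals $N(w)(H-\lambda X)^\top w$ for a constant matrix $N(w)$.

Suppose $[w\ \ w']$ is good and $w,w',w+w'$ are generic. The $2n$ equations defining $Z_{w,\lambda}\cap Z_{w',\lambda}$ are independent by Lemma 2. Hence $N(w)=N(w+w')=N(w')$.

Any two generic vectors have a common partner $w'$ of this kind. So $N(w)$ is one matrix $N_\lambda$, and

$$(H+\lambda X)C_\lambda+\Sigma=N_\lambda(H-\lambda X)^\top\quad\text{on }\Omega.\tag{10}$$

**Step 3: $C_\lambda$ is invertible.** Eliminating $\Sigma$ between (2) and (10) gives

$$XC_\lambda-P=J(A_K^\top-\lambda I),\qquad J=(A_K+\lambda I)^{-1}(N_\lambda X^\top+P).\tag{11}$$

Suppose $C_\lambda q=0$. Take a generic $w$ and a point of $Z_{w,\lambda}$, with gain $K_0$. Choose $b$ independent of $B^\top w$, and then $V$ such that

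$$w^\top BV=q^\top(A_{K_0}-\lambda I),\qquad b^\top V=-q^\top .$$

Follow a straight line in $\Omega$ through this point with $K'(0)=V$. In this step, primes denote derivatives at $t=0$.

Differentiate (11), multiply by $w$, and use (11) again:

$$X'C_\lambda w-P'w=JV^\top B^\top w=J(A_{K_0}^\top-\lambda I)q=-Pq.$$

Differentiating $KX=L$ twice gives $K''=-2VX'X^{-1}$. Together with (9), this yields

$$(K''P+2VP')w=2VPq.$$

Along the line, $w^\top(A_K-\lambda I)=w^\top B(K-K_0)$. Differentiating (8) twice therefore gives

$$\lambda\,w^\top P''w=-2q^\top(A_{K_0}-\lambda I)Pq=q^\top\Sigma q+2\lambda\,q^\top Pq.$$

Now let $z=w+(K-K_0)^\top b$. The function $\varphi(t)=z^\top Pz$ is the cost of the fixed integrand $(w^\top x+b^\top(u-K_0x))^2$, so it is convex. Therefore

$$0\le\varphi''=w^\top P''w+2b^\top(K''P+2VP')w+2b^\top VPV^\top b=\frac{q^\top\Sigma q}{\lambda}.$$

Since $\lambda<0$, we get $q=0$.

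**Step 4: $N_\lambda$ is invertible.** Suppose $y^\top N_\lambda=0$. By (10) and Step 3, the row $y^\top(A_K+\lambda I)X$ is constant.

Multiply it by $C_\nu w$ and use (9) and (7). For $\nu\ne\lambda$, it follows that $y^\top Pw$ is constant on $Z_{w,\nu}$. Lemmas 4 and 5 give $y=0$.

**Step 5: reduction to scalars.** Let $W$ be good with generic columns, and put

$$z=C_\lambda^{-1}C_\nu w,\qquad y=N_\lambda^{-\top}C_{\nu'}w'.$$

Multiply (10) by $y^\top$ on the left and $z$ on the right. On $\mathcal K(W,\operatorname{diag}(\nu,\nu'))$, equation (9) turns the result into

$$y^\top(A_K+\lambda I)Pw+y^\top\Sigma z=z^\top(A_K-\lambda I)Pw'.$$

By (7), the function $(\lambda-\nu)y^\top Pw+(\lambda+\nu')z^\top Pw'$ is constant on this set.

Apply Lemmas 4 and 5. Fixing $\nu$ and varying $\nu'$ shows that $C_\lambda^{-1}C_\nu$ is scalar. Fixing $\nu'$ and varying $\nu\ne\lambda$, with the roles of $w,w'$ exchanged, shows that $N_\lambda^{-\top}C_{\nu'}$ is scalar.

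After replacing $(L,X)$ by $(LC_{-1},XC_{-1})$, we have $C_\lambda=c_\lambda I$ and $N_\lambda=n_\lambda I$, with nonzero scalars $c_\lambda,n_\lambda$.

**Step 6: the two solutions.** Put $\alpha=c_\lambda-n_\lambda$ and $\beta=c_\lambda+n_\lambda$. Let subscripts $\mathrm s,\mathrm a$ denote symmetric and skew parts. Equation (10) becomes

$$\alpha H_{\mathrm s}+\lambda\beta X_{\mathrm s}=-\Sigma,\qquad \beta H_{\mathrm a}+\lambda\alpha X_{\mathrm a}=0.\tag{12}$$

Suppose $\alpha\beta\ne0$ for all $\lambda<0$. The ratios $\lambda\beta/\alpha$ and $\lambda\alpha/\beta$ have product $\lambda^2$, so one of them is nonconstant.

- If the first is nonconstant, (12) gives $H_{\mathrm s}=\theta_1\Sigma$ and $X_{\mathrm s}=\theta_2\Sigma$ for constants $\theta_1,\theta_2$. On $Z_{w,\nu}$ we have $w^\top Hw=\nu w^\top Xw$. Thus $\theta_1=\nu\theta_2$ for all $\nu<0$. Both constants vanish, contradicting (12).
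- If the second is nonconstant, $H$ and $X$ are symmetric. On $\mathcal K(W,\operatorname{diag}(\nu,\nu'))$ with $\nu\ne\nu'$, this forces $w^\top Xw'=0$. But (9) and (2) give $c_{\nu'}w^\top Xw'=-w^\top\Sigma w'/(\nu+\nu')$, which is nonzero for almost every $W$.

Hence $\beta=0$ or $\alpha=0$ for some $\lambda$.

If $\beta=0$, then $X$ is symmetric and $A_KX+XA_K^\top$ is a fixed nonzero multiple of $\Sigma$. So $X$ is a fixed multiple of $P$.

If $\alpha=0$, then $H$ is symmetric, and so is $\Pi=XA_K^{-\top}=A_K^{-1}HA_K^{-\top}$. Moreover, $A_K\Pi+\Pi A_K^\top=X+X^\top$ is a fixed nonzero multiple of $\Sigma$. So $X$ is a fixed multiple of $PA_K^\top$.

After rescaling, Lemma 1 shows that $\xi\mapsto(X,L)$ is an affine bijection onto $\mathcal S_1$ or $\mathcal S_2$ that preserves $K$.

If the two parameterizations were equivalent, uniqueness in Theorem 1 would give $PA_K^\top=PT$ for a constant $T$. This is impossible because $B\ne0$. □

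## C Constants for continuous time LQR

*Proof of Theorem 3.* **Part 1.** Follow a line in $\mathcal S_1$, and let $V=K'$, so that $VP=L'-KP'$. The only nonlinear term of the cost $f$ is $\mathbf{Tr}(RLP^{-1}L^\top)$. Hence

$$f''=2\,\mathbf{Tr}(RVPV^\top).$$

On the sublevel set, $\|P\|\le\mathbf{Tr}\,\Gamma\le a/m_0$. It follows that

$$f''\ge\frac{2m_0^2}{a}\|VP\|_F^2,\qquad \int_0^\infty\Bigl\|\begin{bmatrix}I\\K\end{bmatrix}e^{A_Kt}\Bigr\|_F^2\mathrm dt\le\frac{a}{m_0\sigma_0}.$$

Differentiating (2) gives

$$G'=\begin{bmatrix}0\\VP\end{bmatrix}+\int_0^\infty\begin{bmatrix}I\\K\end{bmatrix}e^{A_Kt}(BVP+PV^\top B^\top)e^{A_K^\top t}\,\mathrm dt .$$

Therefore $\|G'\|_F\le(1+2\|B\|a/(m_0\sigma_0))\|VP\|_F$, which proves the bound.

**Part 2.** An affine equivalence changes $\mu_\Phi$ by at most a constant factor. By Theorem 2, it suffices to treat $\mathcal S_1$ and $\mathcal S_2$.

Choose a complex vector $\zeta=(v,u)$ with $v\ne0$ and $Av+Bu=iv$. Let $\eta=v$ for $\mathcal S_1$ and $\eta=-iv$ for $\mathcal S_2$. Put $G_1=\operatorname{Re}(\zeta\eta^*)$.

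The matrix $\operatorname{Re}(vv^*)$ is positive semidefinite, and $\operatorname{Re}(ivv^*)$ is skew. So for any feasible $G$, the ray $G+tG_1$, $t\ge0$, is feasible. Along it, the matrix $Y$ of (3) increases by $t\operatorname{Re}(\eta\eta^*)$. In particular, $G_1\ne0$.

Add the positive semidefinite matrices

$$\begin{bmatrix}\Gamma&G\\G^\top&Y\end{bmatrix}\quad\text{and}\quad t\operatorname{Re}\left(\begin{bmatrix}\zeta\\\eta\end{bmatrix}\begin{bmatrix}\zeta\\\eta\end{bmatrix}^*\right),$$

and take a Schur complement. This gives $\Gamma(t)\preceq\Gamma(0)+t\operatorname{Re}(\zeta\zeta^*)$.

The cost $f(t)$ on the ray is thus a rational function with $0\le f(t)\le ct$ for $t\ge1$ and some $c>0$. Its expansion at infinity is $c_1t+c_0+c_{-1}t^{-1}+\cdots$, so $f''(t)=O(t^{-3})$. For large $a$, the point $t=a/c$ lies in the sublevel set. Hence

$$\mu_\Phi(a)\le f''(a/c)/\|G_1\|_F^2=O(a^{-3}).\qquad\square$$

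## D The $\mathcal L_2$ gain

*Proof of Theorem 4.* Suppose a weight-independent parameterization exists. Put $\Sigma=B_wB_w^\top\succ0$. The cost vanishes exactly when $C+DK=0$, so Corollary 1 gives $K=LX^{-1}$ with $L,X$ affine.

Choose a good $W$, and change its basis so that $W^\top\Sigma W=I$. Let

$$\Lambda=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad Z=\Phi^{-1}(\mathcal K(W,\Lambda)).$$

By Lemmas 2, 3 and (6), $Z$ is nonempty and is cut out by the $2n$ independent entries of $\Theta=W^\top(AX+BL)-\Lambda W^\top X$.

**Costs with different peak frequencies.** For a unit vector $\theta\in\mathbb R^2$, take $C=\theta^\top W^\top$ and $D=0$. On $Z$, the frequency response is $\rho^\top W^\top B_w$, where

$$\rho^\top=\theta^\top(i\omega I-\Lambda)^{-1}=\frac{(\theta_1-\theta_2,\ \theta_1)+i\omega(\theta_1,\ \theta_2)}{1-\omega^2+i\omega}.$$

Its squared norm is

$$\frac{\omega^2+\kappa}{\omega^4-\omega^2+1},\qquad\kappa=\theta_1^2+(\theta_1-\theta_2)^2 .$$

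So $f=\mathcal L_{C,0}\circ\Phi$ is constant on $Z$. The maximum over $\omega\ge0$ occurs only at the positive root of $\omega^4+2\kappa\omega^2=1+\kappa$. Different values of $\kappa$ give different roots, and $\kappa$ takes every value in $[1,2]$.

At each such peak, $\operatorname{Re}\rho$ and $\operatorname{Im}\rho$ are independent, because $\theta_1\theta_2-\theta_1^2-\theta_2^2\ne0$.

**Constant gradients.** Danskin's theorem [19] concerns a maximum over a compact parameter set of functions that are jointly continuous with their gradients. It says that the maximum is differentiable wherever the maximizer is unique, with the gradient of the maximizing function.

Apply it with $\omega\in[0,\infty]$. On $Z$ we have $W^\top B(\mathrm dK)X=\mathrm d\Theta$, so

$$\mathrm df=2\operatorname{Re}(\rho^\top\,\mathrm d\Theta\;c),\qquad c=X^{-1}(i\omega I-A_K)^{-1}\Sigma W\bar\rho .$$

By Lemma 6, $\operatorname{Re}(c\rho^\top)$ is constant on $Z$. Since $\operatorname{Re}\rho,\operatorname{Im}\rho$ are independent, $c$ is constant too.

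**The contradiction.** Choose $n+1$ distinct peak frequencies $\omega_j$. We obtain constant vectors $c_j\in\mathbb C^n$ and $d_j\ne0$ such that $Xc_j=(i\omega_jI-A_K)^{-1}d_j$ on $Z$. The $c_j$ are linearly dependent. Hence

$$\sum_j\alpha_j(i\omega_jI-A_K)^{-1}d_j=0\quad\text{on }\mathcal K(W,\Lambda),\tag{13}$$

with the $\alpha_j$ not all zero.

Fix $K$ in this set, and put $\mathcal R_j=(i\omega_jI-A_K)^{-1}$. Since $\operatorname{rank}B\ge3$, there is $u$ with $W^\top Bu=0$ and $Bu\ne0$. The vectors $\mathcal R_jBu$ are nonzero, and they are distinct by the resolvent identity. Choose a real $h$ such that the numbers $h^\top\mathcal R_jBu$ are distinct and nonzero, and every $h^\top\mathcal R_jd_j$ is nonzero.

For small $t$, the gain $K+tuh^\top$ lies in $\mathcal K(W,\Lambda)$. By the Sherman–Morrison formula, (13) becomes

$$\sum_j\alpha_j\left(\mathcal R_jd_j+\frac{t\,h^\top\mathcal R_jd_j}{1-t\,h^\top\mathcal R_jBu}\,\mathcal R_jBu\right)=0 .$$

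This is an identity of rational functions of $t$. Each bracket has a pole that no other bracket has. So every $\alpha_j$ is zero, a contradiction. □
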